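# A Short Convergence Proof for Asynchronous Federated Learning with Probabilistic Client Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In asynchronous federated learning (FL), clients train continuously and upload their accumulated updates at different times. Yang, Liu, Chen, Chen and Li bounded the convergence rate of this protocol in terms of individual communication intervals and selection probabilities. We give a short proof of their bound, based on one count of missing gradients and one telescoping sum. The proof improves all three constants, allows a learning rate eight times larger, and does not need unbiased gradients. It also covers independent random selection when the probabilities do not fall far below their time averages. Finally, we obtain their fractional programming transform directly from the quotient rule.

## I. Introduction

Federated learning (FL) lets mobile devices train a common model without sharing their data [3]. Over wireless links, some devices reach the server much less often than others, and waiting for these stragglers is costly. The asynchronous protocol of [2] avoids the wait. Every client keeps running stochastic gradient descent (SGD), and it trades its accumulated update for the current global model whenever it communicates.

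Yang et al. [1] studied this protocol for $K$ clients, where client $k$ communicates at least once every $\Delta_k$ rounds. For a learning rate $\eta\le 1/(8L)$, their main convergence result is

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2\le \frac{8f_{\max}}{\eta T}+92\eta^2L^2G^2\,\frac1K\sum_{k=1}^K\Delta_k^2+9\sigma^2 . \tag{1}
$$

The notation is given in Table I. Inequality (1) is Lemma 1 of [1]. Theorem 1 of [1] is the same inequality with $\Delta_k$ replaced by

$$
\Delta_k'=\frac{T}{\sum_{t=0}^{T-1}p_{k,t}}, \tag{2}
$$

under the approximation that clients communicate periodically. The derivation of (1) takes about forty numbered relations. We show that most of its estimates can be avoided.

### A. Contributions

- We prove (1), in a stronger form, with five displayed relations and no auxiliary lemma (Appendix A). The mean square of the intervals is replaced by the square of their mean, and the schedule may depend on the gradients.
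- We deduce Theorem 1 of [1] in its periodic setting. We also prove it for independent random selection under a condition that includes all time-invariant probabilities. An example shows that some condition is necessary.
- We prove the other theorem of [1], the fractional programming transform, without an epigraph reformulation or Lagrange multipliers.

### B. Prior Work

Two ingredients of our proof are known. The first is the virtual sequence, which applies every gradient as soon as it is computed. It comes from perturbed iterate analysis [4], and was used for local SGD in [5] and for the present protocol in [2] and [1]. The authors in [8] turn closeness to such a sequence into a general convergence criterion. The second ingredient is completing the square in the descent inequality. This is standard for inexact gradient methods and appears, for example, in [6] and [7].

Several related bounds are available. The analysis in [6] treats synchronous averaging, and [2] treats a common maximum interval. The authors in [9] add sparsification and random contact times, and work with second moments of staleness. These analyses exploit unbiased noise to obtain a noise term that vanishes with $\eta$, which neither (1) nor our bound claims. Average delays appear in [10] for a different asynchronous algorithm.

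The closest proof is that of [1], which builds on [2]. Ours is simpler in three respects. First, [1] estimates the linear and quadratic terms of the descent inequality separately, and splits each into noise and drift. We treat noise and drift as one error, so the two terms combine exactly and no conditional expectation is needed. Second, [1] uses a three-part lemma on squared distances. We leave distances unsquared, so they can be read off a single identity by counting terms. Third, we square the resulting sum only at the end, which removes the repeated uses of Jensen's inequality and the constants they produce.

Section II fixes the model, Section III states the convergence results, and Section IV treats the transform. Section V concludes, and the proofs follow in the Appendix.

## II. System Model

We use the model of [1], writing $g_{k,t}$ and $G$ for its $\nabla F_{k,t}$ and $\mathbf G_{max}$.

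**Table I. Notation.**

| Symbol | Meaning |
|---|---|
| $x_t$, $x_{k,t}$ | Server model and model of client $k$ at round $t$ |
| $g_{k,t}$ | Stochastic gradient of $f_k$ at $x_{k,t}$ |
| $C_t$, $p_{k,t}$ | Clients communicating at round $t$; probability that $k\in C_t$ |
| $\pi_{k,t}$ | Last round $s\le t$ with $k\in C_s$ |
| $\Delta_k$, $\bar\Delta$ | Maximum interval of client $k$; the mean $\frac1K\sum_k\Delta_k$ |
| $L$, $G$, $\sigma$ | Smoothness, gradient and noise constants |
| $f_{\max}$ | $f(x_0)-\inf f$, assumed finite |

### A. Asynchronous FL Model

The goal is to minimize $f=\frac1K\sum_{k=1}^K f_k$. All models start at a fixed point $x_0$, and $C_0$ contains every client. Round $t\ge1$ has three steps.

- **Step 1:** Every client computes $\tilde x_{k,t}=x_{k,t-1}-\eta g_{k,t-1}$.
- **Step 2:** Each $k\in C_t$ uploads $\delta_{k,t}=\tilde x_{k,t}-x_{\pi_{k,t-1}}$. The server sets $x_t=x_{t-1}+\frac1K\sum_{k\in C_t}\delta_{k,t}$.
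- **Step 3:** Clients in $C_t$ set $x_{k,t}=x_t$. The others set $x_{k,t}=\tilde x_{k,t}$.

Each upload consists of the client's steps since its previous exchange. Therefore

$$
x_t=x_0-\frac\eta K\sum_{j=1}^K\sum_{s=0}^{\pi_{j,t}-1}g_{j,s},
\qquad
x_{k,t}=x_{\pi_{k,t}}-\eta\sum_{s=\pi_{k,t}}^{t-1}g_{k,s}. \tag{3}
$$

If client $k$ communicates at least once every $\Delta_k$ rounds, then

$$
t-\pi_{k,t}\le\Delta_k\qquad(0\le t<T). \tag{4}
$$

The constants $\Delta_k$ need not be integers.

### B. Communication Model

Client $k$ receives a fraction $w_{k,t}$ of the bandwidth $W$. With transmit power $P_k$, channel gain $h_{k,t}$ and noise density $N_0$, all positive, its rate is

$$
R_{k,t}(w)=w_{k,t}W\log\Big(1+\frac{P_kh_{k,t}}{w_{k,t}WN_0}\Big), \tag{5}
$$

extended by $0$ at $w_{k,t}=0$. For a model of $S$ bits, its expected energy in round $t$ is $p_{k,t}P_kS/R_{k,t}$.

## III. Convergence Analysis

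We first bound the convergence rate in terms of the intervals, and then pass to the selection probabilities.

**Assumption 1.** *Each $\nabla f_k$ is $L$-Lipschitz, and for all $k$ and $t$,*

$$
\mathbb E\|g_{k,t}\|^2\le G^2,\qquad \mathbb E\|g_{k,t}-\nabla f_k(x_{k,t})\|^2\le\sigma^2 .
$$

This is Assumption 1 of [1], in the form used in its proofs and without unbiasedness. Appendix D comments on the printed form.

**Lemma 1.** *Suppose that Assumption 1 and (4) hold and that $0<\eta\le1/L$. The schedule may be random and may depend on the gradients. Then*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2\le\Bigg(\sqrt{\frac{2f_{\max}}{\eta T}}+4\eta LG\bar\Delta+\sigma\Bigg)^2. \tag{6}
$$

*Proof.* The proof is in Appendix A.

Since $(a+b+c)^2\le3(a^2+b^2+c^2)$, the right side of (6) is at most

$$
\frac{6f_{\max}}{\eta T}+48\eta^2L^2G^2\bar\Delta^2+3\sigma^2. \tag{7}
$$

As $\bar\Delta^2\le\frac1K\sum_k\Delta_k^2$, **this proves (1)**. The gain from using $\bar\Delta^2$ approaches a factor of $K$ when one client is much slower than all the others.

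**Theorem 1.** *Let Assumption 1 hold, let $0<\eta\le1/L$, and let the numbers $\Delta_k'$ in (2) be finite. Suppose that one of the following conditions holds.*

*(i) Each client $k$ communicates periodically with period $\Delta_k'$, noninteger times being rounded up.*

*(ii) The events $\{k\in C_t\}$, $t\ge1$, are independent with probabilities $p_{k,t}\ge 3/(4\Delta_k')$, and the moment bounds of Assumption 1 hold conditionally on the schedule.*

*Then*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2\le\frac{8f_{\max}}{\eta T}+92\eta^2L^2G^2\,\frac{T^2}{K}\sum_{k=1}^K\Big(\sum_{t=0}^{T-1}p_{k,t}\Big)^{-2}+9\sigma^2. \tag{8}
$$

*Proof.* The proof is in Appendix B.

Case (i) is Theorem 1 of [1], with its periodicity assumption made explicit. Case (ii) is an addition. It asks that each probability be at least three quarters of its time average, so it includes the setting $p_{k,t}=p_k$ of the online formulation in [1]. The conditional moment bounds hold whenever selection is independent of data sampling and the bounds hold at every query point.

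For independent selection with unrestricted probabilities, (8) can fail (Appendix D). This is consistent with [1], which presents (8) as an approximation.

## IV. Fractional Programming Transform

The bound (8) is used in [1] to trade convergence against energy. Fix $\rho\in[0,1]$ and $\lambda\in(0,1]$. Let $\mathcal F$ be the convex set of pairs $(p,w)$ with $\lambda\le p_{k,t}\le1$, $w_{k,t}\ge0$ and $\sum_kw_{k,t}\le1$. Put

$$
H_k(p)=\frac{\rho T^2}{K(\sum_tp_{k,t})^2},\qquad U_{k,t}(p)=(1-\rho)P_kSp_{k,t}.
$$

Problems (P1) and (P2) of [1] minimize over $\mathcal F$ the respective functions

$$
\Phi=\sum_kH_k+\sum_{k,t}\frac{U_{k,t}}{R_{k,t}},
\qquad
\Psi=\sum_k\Big(H_k-\frac{\rho T^2}{K}\gamma_k\Big)+\sum_{k,t}\alpha_{k,t}\big(U_{k,t}-\beta_{k,t}R_{k,t}\big).
$$

Here $\Phi=+\infty$ if some $w_{k,t}=0$.

**Theorem 2** ([1, Theorem 2]). *If $(p^*,w^*)$ solves (P1), then it solves (P2) with*

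$$
\alpha_{k,t}=\frac1{R_{k,t}(w^*)},\qquad \beta_{k,t}=\frac{U_{k,t}(p^*)}{R_{k,t}(w^*)},\qquad \gamma_k=H_k(p^*). \tag{9}
$$

*Proof.* The proof is in Appendix C.

The proof in [1] follows Jong [11] and uses the Fritz John and Karush–Kuhn–Tucker conditions. We only observe that $\Psi$ is convex and has the same gradient as $\Phi$ at the optimum. Matching gradients in this way is a familiar device in successive convex approximation; see, for example, [12]. Like the original statement, Theorem 2 gives a necessary condition for optimality, and we make no claim about its converse.

## V. Conclusion

The convergence bound of [1] follows from counting the gradients by which each model differs from the virtual sequence, and then summing one descent inequality. Keeping the distances unsquared shortens the argument and shows that the mean communication interval controls the bound. The same count applies to independent random selection.

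## Appendix

For a random vector or scalar $u$, write $\|u\|_{\mathbb E}=(\mathbb E\|u\|^2)^{1/2}$. This norm satisfies the triangle inequality.

### A. Proof of Lemma 1

Let $g_t=\frac1K\sum_kg_{k,t}$, and let $z_t=x_0-\eta\sum_{s<t}g_s$ be the virtual sequence. Put $e_t=g_t-\nabla f(z_t)$ and $r=\eta G\bar\Delta$.

*Counting.* By (3), for $0\le\tau\le t<T$,

$$
x_\tau-z_t=\frac\eta K\sum_{j=1}^K\ \sum_{s=\pi_{j,\tau}}^{t-1}g_{j,s}. \tag{10}
$$

A sum $\sum_{s=m}^{t-1}g_{j,s}$ with at most $d$ terms has $\|\cdot\|_{\mathbb E}$-norm at most $Gd$. This holds even for random $m$, because its Euclidean norm is at most the sum of $\|g_{j,s}\|$ over the fixed range $\max(0,t-d)\le s<t$.

For $\tau=t$, the $j$th inner sum in (10) has at most $\Delta_j$ terms. For $\tau=\pi_{k,t}$, it has at most $\Delta_j+\Delta_k$ terms, and by (3) the model $x_{k,t}$ differs from $x_\tau$ by at most $\Delta_k$ local steps. Hence

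$$
\|x_t-z_t\|_{\mathbb E}\le r,\qquad \|x_{k,t}-z_t\|_{\mathbb E}\le r+2\eta G\Delta_k. \tag{11}
$$

Since $e_t$ is the average of the vectors $g_{k,t}-\nabla f_k(z_t)$, Assumption 1 gives

$$
\|e_t\|_{\mathbb E}\le\frac1K\sum_{k=1}^K\big(\sigma+L\|x_{k,t}-z_t\|_{\mathbb E}\big)\le\sigma+3Lr. \tag{12}
$$

*Telescoping.* Smoothness gives $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$. As $\eta L\le1$, on every sample path

$$
f(z_{t+1})-f(z_t)\le-\eta\langle\nabla f(z_t),g_t\rangle+\frac\eta2\|g_t\|^2=\frac\eta2\big(\|e_t\|^2-\|\nabla f(z_t)\|^2\big). \tag{13}
$$

Sum over $t<T$, use $f(z_0)-f(z_T)\le f_{\max}$, and take expectations. By (12),

$$
\Big(\frac1T\sum_{t<T}\|\nabla f(z_t)\|_{\mathbb E}^2\Big)^{1/2}
\le\Big(\frac{2f_{\max}}{\eta T}+(\sigma+3Lr)^2\Big)^{1/2}
\le\sqrt{\frac{2f_{\max}}{\eta T}}+\sigma+3Lr. \tag{14}
$$

The left side is a norm of the sequence $(\nabla f(z_t))_{t<T}$. By (11), $\|\nabla f(x_t)-\nabla f(z_t)\|_{\mathbb E}\le Lr$ for each $t$. Replacing $z_t$ by $x_t$ therefore adds at most $Lr$, and squaring gives (6). ∎

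### B. Proof of Theorem 1

*Case (i).* Condition (4) holds with $\Delta_k=\Delta_k'$, so (7) implies (8).

*Case (ii).* Put $q_k=3/(4\Delta_k')$, $\Delta_k=\sqrt2/q_k$ and $a_{k,t}=t-\pi_{k,t}$. The event $a_{k,t}\ge n$ requires client $k$ to be silent in the last $n$ rounds, so it has probability at most $(1-q_k)^n$. Thus

$$
\mathbb E a_{k,t}^2=\sum_{n\ge1}(2n-1)\Pr(a_{k,t}\ge n)\le2\sum_{n\ge1}n(1-q_k)^n\le\frac{2}{q_k^2}=\Delta_k^2 .
$$

We also have $\|a_{j,\pi_{k,t}}\|_{\mathbb E}\le\Delta_j$. For $j=k$ this variable is zero, and for $j\ne k$ the time $\pi_{k,t}$ is independent of the decisions of client $j$.

The three sums used to prove (11) have $a_{j,t}$, $a_{j,\pi_{k,t}}+a_{k,t}$ and $a_{k,t}$ terms. These counts have norms at most $\Delta_j$, $\Delta_j+\Delta_k$ and $\Delta_k$, respectively. Conditioning on the schedule shows that such a sum with $N$ terms has norm at most $G\|N\|_{\mathbb E}$. Hence (11) holds. Appendix A uses (4) nowhere else, so (6) holds as well.

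Put $A^2=f_{\max}/(\eta T)$ and $B=\eta LG\,\frac1K\sum_k\Delta_k'$. By the Cauchy–Schwarz inequality, the right side of (6) is

$$
\Big(\sqrt2A+\frac{16\sqrt2}{3}B+\sigma\Big)^2\le\Big(\frac28+\frac{512}{9\cdot92}+\frac19\Big)\big(8A^2+92B^2+9\sigma^2\big).
$$

The first factor is less than $0.98$, and $B^2\le\eta^2L^2G^2\frac1K\sum_k(\Delta_k')^2$. This gives (8). ∎

### C. Proof of Theorem 2

Let $u^*=(p^*,w^*)$. Since $\Phi(u^*)$ is finite, every $w^*_{k,t}$ is positive, so $\Phi$ and $\Psi$ are differentiable at $u^*$. With the parameters (9), the quotient rule gives

$$
\nabla(U_{k,t}/R_{k,t})=\alpha_{k,t}\big(\nabla U_{k,t}-\beta_{k,t}\nabla R_{k,t}\big)\quad\text{at }u^*.
$$

Thus $\nabla\Psi(u^*)=\nabla\Phi(u^*)$.

Each $H_k$ is convex and each $U_{k,t}$ is linear. Each $R_{k,t}$ is concave, since $w\log(1+b/w)$ has second derivative $-b^2/(w(w+b)^2)$. As $\alpha_{k,t},\beta_{k,t}\ge0$, the function $\Psi$ is convex. Therefore, for every $u\in\mathcal F$,

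$$
\Psi(u)-\Psi(u^*)\ge\langle\nabla\Psi(u^*),u-u^*\rangle=\langle\nabla\Phi(u^*),u-u^*\rangle\ge0 .
$$

The last inequality holds because $u^*$ minimizes $\Phi$ on the segment from $u^*$ to $u$. ∎

### D. Remarks on the Statements in [1]

The proofs above do not use these remarks.

*1) Unrestricted probabilities.* Take $K=1$, $f(x)=\sqrt{1+x^2}$, $x_0=1$ and exact gradients, so that $L=G=1$ and $\sigma=0$. For even $T$, select the client independently with probability $1/T$ when $t<T/2$, and with probability $1$ afterwards. Then $\Delta_1'\le2$.

With probability at least $1/2$, the server stays at $x_0$ for all $t<T/2$. Since $f'(x_0)^2=1/2$, the left side of (8) is at least $1/8$. For $\eta=T^{-1/2}$, the right side tends to zero as $T\to\infty$. Some condition on the schedule is therefore necessary.

*2) The auxiliary lemma.* Appendix A of [1] asserts that, for every client,

$$
\mathbb E\|x_{k,t}-z_t\|^2\le\eta^2G^2\Big(\frac6K\sum_j\Delta_j^2+3\Delta_k^2\Big).
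$$

This can fail. Take $K=100$ and scalar losses with $f_1'=1$ and $f_j'=-1$ for $j>1$ on the region visited, such as Huber losses with distant minimizers. Use exact gradients, so $G=1$. Let client 1 communicate every $100$ rounds and the others every round. Then $|x_{1,99}-z_{99}|^2=(196.02\eta)^2>38000\eta^2$, while the asserted bound is below $31000\eta^2$. Inequality (11) is a valid replacement.

*3) The printed assumption.* The smoothness condition in [1] is printed without gradient symbols, but its proofs use Lipschitz gradients, as we do. Its gradient bound is printed as $\mathbb E[\|g\|]^2\le G^2$ at every point, but is used as a second-moment bound.

Inequality (1) also follows if this is read as a first-moment bound. With the unbiasedness assumed in [1], that reading gives $\|\nabla f_k\|\le G$ and $\|g_{k,t}\|_{\mathbb E}\le G+\sigma$. If $92\eta^2L^2\bar\Delta^2\ge1$, then (1) holds because its left side is at most $G^2$. Otherwise $4\eta L\bar\Delta<1/2$. Lemma 1 with $G+\sigma$ in place of $G$ then gives (7) with $3\sigma^2$ replaced by $\frac{27}{4}\sigma^2$, which again implies (1).
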